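# Minimax Latency of Synchronous Nonconvex Federated Learning with Random Stragglers and Unequal Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client selection rules are usually obtained by minimizing a convergence bound for one fixed algorithm, which does not show how fast training can be. We determine, up to absolute constants, the least worst-case expected time needed to reach an approximate stationary point, over all adaptive rules for selection and aggregation. The local objectives are smooth and nonconvex, the dimension is unrestricted, and the gradient noise has client-dependent variance. In each round, the server broadcasts one model and waits for all requested gradients at that model. Response times are independent and identically distributed across rounds, with an arbitrary known joint law across clients. Stragglers enter the answer through a convex program, and noise enters through a rank-weighted power mean. A multilevel scheme with fixed selection probabilities attains the bound. For any finite family of admissible cohorts with arbitrary positive latencies, we also determine the leading term at high accuracy. In particular, norm selection can lose a factor of order $\sqrt N$ with $N$ clients, whatever the aggregation rule.**

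***Index Terms*—Federated learning, client selection, latency heterogeneity, nonconvex optimization, lower bounds.**

## I. Introduction

In federated learning, a server trains a model by repeatedly contacting some of its clients [2]. Over wireless links, this choice largely determines the training time. A large cohort gives an accurate gradient but is likely to contain a straggler. A small cohort answers quickly but may miss data that the model needs.

The usual approach fixes an unbiased aggregation rule and tunes the selection probabilities against its convergence bound. This gives norm-based sampling [4] and its latency-aware and cost-aware versions [3], [5], [6]. Chen *et al.* [1] combine a nonconvex bound with the expected delay of the slowest participant, computed from one ranking of the clients for all rounds. They also call for a common framework to evaluate probabilistic rules and dynamic rules such as [7]. Such a comparison needs a lower bound that applies to every rule.

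Tight lower bounds are known for a single objective [8], [9]. For equally weighted, individually smooth components with exact gradients, Peng *et al.* [10] prove that PAGE [11] is optimal. Tyurin and Richtárik [12] find optimal times for parallel workers with fixed speeds when only the global objective is assumed smooth. Closest in spirit to our treatment of noise is the work of Dorn *et al.* [13] on tracking a drifting convex objective. They give each client its own averaging window and place groups of clients on different time scales in their lower bound. Their sampling rates are prescribed, and their bounds differ by a power of the number of scales.

We solve the latency-minimization problem for synchronous gradient rounds, without fixing the algorithm. The contributions are as follows:

1) We determine the minimax latency for all data weights, noise levels and joint laws of the response times (Theorem 3). There are no logarithmic losses, and the accuracy need not be asymptotically small.
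2) We give a multilevel selection scheme that attains it (Theorem 1). Its probabilities are fixed in advance, so dynamic selection gains at most a constant factor in the worst case.
3) We prove a lower bound in which overlapping groups of clients hide information on many time scales at once (Theorem 2). The overlap is what captures correlated random stragglers.
4) We find the high-accuracy latency for any finite family of cohorts with arbitrary positive latencies, even when local steps are allowed (Theorem 4).

Section II gives the model, Section III the results, and Section IV two case studies. Section V concludes, and the appendices contain the proofs.

## II. System Model

### A. Federated Learning

There are $N$ clients with weights $d_i>0$, $\sum_i d_i=1$. The global objective is $f=\sum_i d_iF_i$, defined on a Euclidean space of arbitrary finite dimension. An *instance* satisfies the following conditions.

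**Assumption 1.** *Each $F_i$ is bounded below, and $f(0)-\inf f\le\Gamma$.*

**Assumption 2.** *Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 3.** *A stochastic gradient $\nabla F_i(x,\xi)$ uses a fresh independent sample, has mean $\nabla F_i(x)$, and has variance at most $\sigma_i^2$.*

No similarity between clients is assumed. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

### B. Latency Model

In round $t$, the server broadcasts one model to a *cohort* $\mathcal M^t$, a nonempty finite multiset of clients. Each entry returns one stochastic gradient at that model. The server waits for all of them, which takes

$$\Delta^t=\max_{i\in\mathcal M^t}\delta_i^t+\sum_{i\in\mathcal M^t}c_i. \tag{1}$$

Here $c_i>0$ is the time for which one gradient occupies a shared resource, such as the uplink. Sums over cohorts count multiplicity.

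The response vectors $\delta^t=(\delta_i^t)_i$ are independent copies of a nonnegative integrable vector $\delta$, independent of the data. The coordinates of $\delta$ may be arbitrarily correlated. The server chooses $\mathcal M^t$ before seeing $\delta^t$.

### C. Client Selection Model

A *scheme* knows $L,\Gamma,d_i,\sigma_i,c_i$ and the law of $\delta$. It chooses the broadcast models, the cohorts, the stopping time and an output $\hat x$ as arbitrary measurable functions of the history and its own randomness. It may be biased and may store everything it receives.

### D. Problem Formulation

With $\Delta=\sum_t\Delta^t$, the minimax latency is

$$\Delta^*=\inf_{\text{schemes}}\ \sup_{\text{instances}}\mathbb E(\Delta)\quad\text{s.t.}\quad \mathbb E\|\nabla f(\hat x)\|^2\le\epsilon\ \text{ on every instance}. \tag{P1}$$

## III. Optimal Training Scheduling

### A. Analytical Expression of Expected Latency

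For a nonempty set $A$ of clients, let $\kappa_A=\int_0^\infty\mathbb P(\{i:\delta_i>s\}=A)\,ds$. The expected duration of a round is

$$\tau(\mathcal M)=\sum_A\kappa_A\mathbf 1\{A\cap\mathcal M\neq\emptyset\}+\sum_{i\in\mathcal M}c_i, \tag{2}$$

and $\mathbb E(\Delta)=\mathbb E\sum_t\tau(\mathcal M^t)$. For $r\in(0,\infty)^N$, write $\|r_A\|^2=\sum_{i\in A}r_i^2$ and

$$\mathcal J(r)=\sum_A\kappa_A\|r_A\|+\sum_ic_ir_i=\mathbb E\int_0^\infty\Big(\sum_{i:\delta_i>s}r_i^2\Big)^{1/2}ds+\sum_ic_ir_i .$$

The *effective latency* is the value of the convex program

$$\Lambda=\min_r\ \mathcal J(r)\quad\text{s.t.}\quad\sum_i d_i^2/r_i^2\le1. \tag{P2}$$

To describe the noise, let $X_i=\sigma_i^2c_i$ and $D_i=\sum_{j:X_j\ge X_i}d_j$, and define

$$U=\sum_id_iX_i^{1/2},\qquad Z=\sum_id_iD_i^{1/5}X_i^{2/5}. \tag{3}$$

### B. Multilevel Selection and Aggregation

We view a client's gradients along the training path as a time series and estimate each time scale with its own cohorts. The telescoping over scales is borrowed from multilevel Monte Carlo [14].

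For a sequence $g$ on $\mathbb Z$, let $I_kg$ be its linear interpolant on the grid $2^k\mathbb Z$. Define a predictor and hat functions by

$$(P_kg)_t=2(I_kg)_{t-2^k}-(I_kg)_{t-2^{k+1}},\qquad \phi_{k,j}(t)=\big(1-|2^{-k}t-j-1|\big)_+ .$$

The predictor uses only grid values strictly before $t$, and it reproduces affine sequences.

Client $i$ has a rate $r_i>0$, a finest level $k_i\in\{0,\dots,K\}$, a sample budget $n_i\ge0$, and an integer initial batch size $m_i\ge1$. For $k\ge k_i$, set

$$p_{ik}=\min\{1,4^kr_i^2\},\qquad b_{ik}=1+\big\lfloor n_i2^{(k-k_i)/2}/p_{ik}\big\rfloor .$$

For a functional $\alpha(g)=\sum_s\alpha_sg_s$ and a set $B$ of clients, $\mathrm{Poll}_k(\alpha,B)$ works as follows.

1) Select each $i\in B$ independently with probability $p_{ik}$. If nobody is selected, return $0$.
2) For each $s$ with $\alpha_s\ne0$, run one round at the model $x_s$. Each selected client supplies $b_{ik}$ gradients, with average $\hat g_{i,s}$.
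3) Return $\sum_{i\text{ selected}}(d_i/p_{ik})\sum_s\alpha_s\hat g_{i,s}$.

**Algorithm 1: Multilevel probabilistic selection**

**Input:** $T=2^K$, $\gamma$, $\{r_i,k_i,n_i,m_i\}$.

1. Set $x_t=0$ for $t\le0$. In one round, collect $m_i$ gradients at $0$ from every client $i$. Let $Y_0$ be the $d$-weighted sum of their averages.
2. For $t=0,\dots,T-1$:
   - For each $0\le k<K$ such that $t=j2^k$ with an integer $j\ge1$, draw $t'$ uniformly from $\{t-2^k+1,\dots,t\}$ and set
   $$\begin{aligned}Y_{k,j}={}&\mathrm{Poll}_k\big(g\mapsto(P_kg-P_{k+1}g)_{t+2^k},\ \{i:k_i\le k\}\big)\\&+\mathrm{Poll}_k\big(g\mapsto(g-P_kg)_{t'},\ \{i:k_i=k\}\big).\end{aligned}$$
   - Set $v_t=Y_0+\sum_{k<K}\sum_{j\ge1}\phi_{k,j}(t)Y_{k,j}$ and $x_{t+1}=x_t-\gamma v_t$.

**Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Both functionals have bounded coefficients and involve at most five models, all already computed. The second poll corrects the slow part of the error caused by omitting a client from the levels below $k_i$.

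### C. Convergence Analysis

**Theorem 1.** *Let Assumptions 1 to 3 hold. Put $w_k=\sum_{i:k_i=k}d_i$ and $Q^2=\sum_k4^kw_k^2+\sum_id_i^2/r_i^2$. For an absolute constant $C_1$, Algorithm 1 with $\gamma=1/(L(1+C_1Q))$ satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Gamma(1+Q)}{T}+\sum_{i:\sigma_i>0}d_i^2\sigma_i^2\Big(\frac1{n_i}+\frac1{m_i}\Big), \tag{4}$$

$$\mathbb E(\Delta)\lesssim\mathbb E\max_i\delta_i+\sum_ic_im_i+T\Big(\mathcal J(r)+\sum_{i:k_i<K}c_in_i2^{-k_i}\Big). \tag{5}$$

Two orthogonality properties prevent logarithmic losses. The variation of a client's gradient is shared among the levels, and the biases of different levels are almost orthogonal in time. Appendix A gives the proof.

### D. Latency Lower Bound

A *test design* consists of finitely many labels $A$, with amplitudes $u_A>0$, rates $\rho_A>0$ and shares $\pi_{Ai}\ge0$, such that

$$\sum_Au_A^2=1,\qquad\sum_i\pi_{Ai}=1,\qquad\sum_A(u_A\rho_A\pi_{Ai})^2\le d_i^2. \tag{6}$$

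Let $T_0=L\Gamma/\epsilon$. Set $q_i=\min\{1,\ \epsilon\sum_Au_A^2\pi_{Ai}^2/(d_i^2\sigma_i^2)\}$, with $q_i=1$ if $\sigma_i=0$. The *yield* of a cohort is

$$\mathcal Y(\mathcal M)=\sum_A\frac{u_A^2}{T_0\rho_A}\min\Big\{1,\sum_{i\in\mathcal M:\ \pi_{Ai}>0}q_i\Big\}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Call a label short if $T_0\rho_A<C_0$. If a test design has $\sum_{A\text{ short}}u_A^2\le1/4$, and $\mathcal Y(\mathcal M)\le\tau(\mathcal M)/\Theta$ for all cohorts, then $\Delta^*\gtrsim\Theta$.*

The hard objective has a periodic clock coordinate, and each label hides one direction in each cell of the clock. If the current directions have not been found, the gradient along them is large. If they have, the gradient along the clock is large, unless a constant fraction of all hidden directions has been found too. Appendix B gives the proof.

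### E. Solution to P1

**Theorem 3.** *Under Assumptions 1 to 3 and the latency model (1), for every $0<\epsilon\le L\Gamma/2$,*

$$\boxed{\ \Delta^*\asymp\mathbb E\max_i\delta_i+\sum_ic_i+\frac{U^2}{\epsilon}+\frac{L\Gamma}{\epsilon}\,\Lambda+\frac{L\Gamma}{\epsilon^2}\,Z^{5/2}.\ } \tag{7}$$

*Algorithm 1 attains this bound, with $r$ a solution of (P2).*

The optimality conditions of (P2) supply a test design, which is why the two bounds meet. Appendix C gives the proof and the remaining parameters.

**Remark 1.** *Optimizing the variance of an unbiased aggregate gives the cost coefficient $U^2$ [6]. In (7), it is only a start-up cost. The coefficient of $L\Gamma/\epsilon^2$ is $Z^{5/2}$, which is at most $U^2$ by Jensen's inequality.*

**Remark 2.** *Suppose the variance bound is replaced by the second-moment bound $G_i^2$ of [1], and $L\Gamma\le\min_iG_i^2$. Then $\Delta^*\asymp L\Gamma Z^{5/2}/\epsilon^2$ for all sufficiently small $\epsilon$, with $\sigma_i=G_i$ in (3). See Appendix C.*

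**Corollary 1 (Fixed Response Times).** *Let $\epsilon\le L\Gamma/2$. Suppose a round has at most $M$ entries, chosen with replacement, and lasts $\max_{i\in\mathcal M}\delta_i$ for fixed $\delta_i>0$. Let $\bar w_k$ be the total weight of the clients with $2^{k-1}<\delta_i\le2^k$, and compute $U,Z$ with $c_i=\delta_i$. Then*

$$\begin{aligned}\Delta^*\asymp{}&\max_i\delta_i+\frac{L\Gamma}\epsilon\Big(\sum_{k\in\mathbb Z}(2^k\bar w_k)^{2/3}\Big)^{3/2}\\&+\frac1M\Big[\sum_i\delta_i+\frac{U^2}\epsilon+\frac{L\Gamma}\epsilon\Big(\sum_i(d_i\delta_i)^{2/3}\Big)^{3/2}+\frac{L\Gamma Z^{5/2}}{\epsilon^2}\Big].\end{aligned}$$

Thus increasing $M$ gives a linear speedup until the two lines balance, and only a constant gain afterwards.

**Corollary 2 (Exchangeable Response Times).** *If $d_i=1/N$, $c_i=c$, and $\delta$ is exchangeable with order statistics $\delta_{(1)}\ge\dots\ge\delta_{(N)}$, then*

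$$\Lambda=c\sqrt N+\frac1{\sqrt N}\sum_{j=1}^N\big(\sqrt j-\sqrt{j-1}\big)\,\mathbb E\delta_{(j)}.$$

Both corollaries are proved in Appendix D.

### F. General Latency Functions

Now let $\mathcal S$ be any finite family of admissible cohorts that covers all clients, with arbitrary expected durations $\tau(\mathcal M)>0$. This includes selection without replacement, shared bandwidth and interference constraints. Define

$$\mathcal C=\Big\{c\in(0,\infty)^N:\sum_{i\in\mathcal M}c_i\le\tau(\mathcal M)\ \ \forall\mathcal M\in\mathcal S\Big\},\qquad Z_*=\sup_{c\in\mathcal C}Z(c).$$

**Theorem 4.** *Let Assumptions 1 to 3 hold with all $\sigma_i>0$. For all $\epsilon$ below a threshold depending on the problem parameters,*

$$\Delta^*\asymp L\Gamma Z_*^{5/2}/\epsilon^2 .$$

*This remains true if every entry may use its own adaptively chosen model. In particular, a client taking $I$ local steps can be counted as $I$ entries.*

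Appendix E gives the proof.

## IV. Case Studies

### A. Persistent and Transient Stragglers

Take equal weights, negligible $c_i$, and response times $(N/j)^{1/a}$, $j=1,\dots,N$, with $a>1$. These values are either attached to fixed clients or reshuffled uniformly in every round. Corollaries 1 and 2 give Table I, with constants depending on $a$.

| | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|
| One round with all clients | $N^{1/a}$ | $\sqrt N$ | $N^{1/a}$ |
| $\Lambda$, reshuffled | $N^{1/a-1/2}$ | $\log N$ | $1$ |
| $\Lambda$, fixed | $1$ | $1$ | $1$ |

TABLE I: Order of the latency per descent step.

The two systems have identical sorted response times in every round, yet their effective latencies can differ polynomially. No formula based only on the sorted times can describe both.

### B. Norm Selection

Take $N\ge2$, $d_i=1/N$, $\delta=0$, $c_i=1$, $\sigma_1=N^{3/2}$, and $\sigma_i=1$ for $i\ge2$. Then $Z\le2$, so $O(L\Gamma/\epsilon^2)$ gradients suffice for small $\epsilon$.

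Consider any scheme that draws each entry independently with probability proportional to $d_i\sigma_i$. Evaluate it with the fictitious costs $c_1=N^{-1/2}$ and $c_i=1$ for $i\ge2$. An entry then has mean cost at most $2N^{-1/2}$, while $Z\ge1/2$. By Theorem 3, the scheme needs $\gtrsim\sqrt N\,L\Gamma/\epsilon^2$ gradients in expectation. No change of aggregation rule repairs this loss.

## V. Conclusion

We have determined the minimax latency of synchronous gradient rounds under smoothness, unequal noise and correlated random response times. The optimal scheme samples clients independently on several time scales, with rates given by a convex program.

The constants have not been optimized, and the system parameters are assumed known. The terms of (7) involving $\delta$ rely on one model per round and on waiting for all participants. Their counterparts with local steps, deadlines or advance channel information are not determined here.

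## Appendix A: Proof of Theorem 1

For sequences, $\|\cdot\|_2$ is the norm of $\ell^2(\mathbb Z)$, and $(\partial g)_t=g_t-g_{t-1}$.

### A. Lemma 1 & Proof

**Lemma 1.** *If $\partial g$ has finite support, then*

$$\|g-P_kg\|_2\lesssim2^k\|\partial g\|_2,\qquad\|\partial(g-P_kg)\|_2\le4\|\partial g\|_2, \tag{8}$$

$$\sum_{k\ge0}\sum_{j\in\mathbb Z}2^{-k}\big\|(P_kg-P_{k+1}g)_{j2^k}\big\|^2\lesssim\|\partial g\|_2^2. \tag{9}$$

*Proof.* The value $(g-P_kg)_t$ is a combination of the last $3\cdot2^k$ increments with bounded coefficients. Young's inequality gives the first bound. Let $\mathsf A_k$ average over the blocks $((j-1)2^k,j2^k]$. Since $\partial I_kg=\mathsf A_k\partial g$, the second bound follows.

Each functional in (9) involves five consecutive values on the grid $2^k\mathbb Z$ and annihilates affine sequences. It is therefore a bounded combination of three second differences on that grid. Hence the inner sum in (9) is $\lesssim\|(1-\mathsf S_k)\mathsf A_k\partial g\|_2^2$, where $\mathsf S_k$ is the shift by $2^k$.

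Write $\mathsf A_k\partial g=\sum_{l\ge k}y_l$, where the $y_l=(\mathsf A_l-\mathsf A_{l+1})\partial g$ are orthogonal. Since $y_l$ is constant on blocks of length $2^l$,

$$\|(1-\mathsf S_k)y_l\|_2\le2\cdot2^{(k-l)/2}\|y_l\|_2 .$$

Young's inequality in the level index and $\sum_l\|y_l\|_2^2=\|\partial g\|_2^2$ prove (9). □

### B. Lemma 2 & Proof

**Lemma 2.** *Let $\beta_k=\partial a_k$, where $\|a_k\|_2\le2^k\lambda_k$ and $\|\partial\beta_k\|_2\le2^{-k}\lambda_k$. Then $\|\sum_k\beta_k\|_2^2\le3\sum_k\lambda_k^2$.*

*Proof.* For $k\le l$, summation by parts gives $|\langle\beta_k,\beta_l\rangle|\le\|a_k\|_2\|\partial\beta_l\|_2\le2^{k-l}\lambda_k\lambda_l$. Now sum over $k$ and $l$. □

### C. Proof of Theorem 1

Extend the path by $x_t=x_T$ for $t>T$. Define

$$g_{i,t}=\nabla F_i(x_t),\qquad \bar g_k=\sum_{i:k_i=k}d_ig_i,\qquad e_k=\bar g_k-P_k\bar g_k,\qquad\mathcal X=\mathbb E\|\partial x\|_2^2 .$$

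By induction, all iterates are square integrable. Assumption 2 gives $\|\partial g_i\|_2\le L\|\partial x\|_2$ and $\|\partial\bar g_k\|_2\le w_kL\|\partial x\|_2$.

*Decomposition.* Let $\bar Y_{k,j}$ be the conditional mean of $Y_{k,j}$ given all earlier draws. Put

$$(\mathsf C_ke)_t=\sum_{j\in\mathbb Z}\phi_{k,j}(t)\,2^{-k}\sum_{(j-1)2^k<t'\le j2^k}e_{t'} .$$

The sequence $P_kg_i-P_{k+1}g_i$ is piecewise linear with knots in $2^k\mathbb Z$, so the hat functions reconstruct it exactly. Both polled functionals vanish for $j\le0$. For $t<T$, we also have $(P_Kg_i)_t=g_{i,0}$ and $(\mathsf C_Ke_K)_t=0$. Telescoping over levels gives

$$v_t-\nabla f(x_t)=Y_0-\nabla f(0)+\sum_{k,j}\phi_{k,j}(t)(Y_{k,j}-\bar Y_{k,j})-\sum_{k\le K}(e_k-\mathsf C_ke_k)_t . \tag{10}$$

*Bias.* The kernel of $\mathsf C_k$ is nonnegative, is supported on $0\le t-t'\le3\cdot2^k$, and sums to one over $t$. Hence $e_k-\mathsf C_ke_k=\partial a_k$, where the map $e_k\mapsto a_k$ has a kernel in $[0,1]$ supported on the same band. Thus $\|a_k\|_2\lesssim2^k\|e_k\|_2$.

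The kernel of $\mathsf C_k$ has increments at most $4^{-k}$ in $t$, so $\|\partial\mathsf C_ke_k\|_2\lesssim2^{-k}\|e_k\|_2$. By (8), Lemma 2 applies with $\lambda_k=O(2^k\|\partial\bar g_k\|_2)$. The last term of (10) therefore has expected squared $\ell^2$ norm $\lesssim L^2\mathcal X\sum_k4^kw_k^2$.

*Variance.* Given its functional $\alpha$, a level-$k$ poll of $B$ has conditional variance

$$\lesssim\sum_{i\in B}\frac{d_i^2}{4^kr_i^2}\|\alpha(g_i)\|^2+\sum_{i\in B:\sigma_i>0}\frac{d_i^2\sigma_i^2}{n_i}2^{(k_i-k)/2}.$$

The choice of $t'$ adds at most the block average of $\|e_{k,t'}\|^2$. The variables $Y_{k,j}-\bar Y_{k,j}$ are martingale differences, and $\sum_t\phi_{k,j}(t)^2\le2^k$. Summed over $t<T$, their contribution to the mean square of (10) is at most a constant times

$$\begin{aligned}&\sum_i\frac{d_i^2}{r_i^2}\,\mathbb E\Big[\sum_{k,j}2^{-k}\|(P_kg_i-P_{k+1}g_i)_{j2^k}\|^2+4^{-k_i}\|g_i-P_{k_i}g_i\|_2^2\Big]\\&\qquad+\sum_k\mathbb E\|e_k\|_2^2+T\sum_{i:\sigma_i>0}\frac{d_i^2\sigma_i^2}{n_i}.\end{aligned}$$

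Let $V$ be the sum in (4). Applying Lemma 1 and adding the variance of $Y_0$, we obtain

$$\sum_{t=0}^{T-1}\mathbb E\|v_t-\nabla f(x_t)\|^2\le C_1^2L^2Q^2\mathcal X+O(TV). \tag{11}$$

*Descent.* Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2+\frac\gamma2\|v_t-\nabla f(x_t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x_{t+1}-x_t\|^2 .$$

Sum over $t$ and use (11). Since $\gamma^{-2}-L/\gamma\ge C_1^2L^2Q^2$, the total coefficient of $\mathcal X$ is nonpositive. This proves (4).

*Latency.* Level $k$ uses $O(T2^{-k})$ rounds. By (2), each has expected duration at most

$$\sum_A\kappa_A\min\{1,4^k\|r_A\|^2\}+\sum_{i:k_i\le k}c_i\big(p_{ik}+n_i2^{(k-k_i)/2}\big).$$

Since $\sum_{k\ge0}2^{-k}\min\{1,4^k\rho^2\}\le4\rho$ for all $\rho>0$, summing over $k$ and adding the initial round proves (5). □

## Appendix B: Proof of Theorem 2

Random hidden directions and the bounded radial map come from [8], and Bernoulli masking comes from [9]. Flat gates with a censored run are used as in [10]. A clock coordinate also appears in the chain of [15]. The construction below has no chain: its directions may be found in any order.

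### A. Construction

By (6) and Minkowski's inequality, $\sum_Au_A^2\rho_A^2\le1$. Thus labels with $\rho_A>2$ carry at most $1/4$ of $\sum_A u_A^2$. Discard them and the short labels, and renormalize $u$. This multiplies $u$ by at most $\sqrt2$, which affects only constants.

Set $\eta=8\sqrt\epsilon$ and $P=\Gamma/(82\eta)$. Let $\nu$ be a small absolute constant, and let $C_0=8/\nu$. Give each label the scale $j=j(A)\ge3$ determined by $\nu T_0\rho_A/2<2^j\le\nu T_0\rho_A$. With $\ell_j=P2^{-j}$,

$$\eta/\ell_{j(A)}\lesssim\nu L\rho_A. \tag{12}$$

The variables are a clock $s\in\mathbb R$ and blocks $x_{Am}\in\mathbb R^p$, for $0\le m<2^{j(A)}$. Each block has an independent uniform unit vector $\theta_{Am}$. Let $x_{jm}$ stack the blocks $x_{Am}$ with $j(A)=j$, and put

$$z_{Am}=\frac{x_{Am}}{u_A\ell_j},\qquad y_{Am}=\frac{\langle\theta_{Am},z_{Am}\rangle}{\sqrt{1+\|z_{Am}\|^2}} .$$

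Whenever $A$ and $j$ appear together, $j=j(A)$. We use the following functions, where $R$ is a large absolute constant.

- $\varphi(v)=1+\cos\pi v$ on $[-1,1]$, and $\varphi=0$ elsewhere.
- $\tilde\varphi$ is smooth with values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\varphi_{jm}$ and $\tilde\varphi_{jm}$ are the $P$-periodizations of $\varphi(s/\ell_j-m)$ and $\tilde\varphi(s/\ell_j-m)$.
- $\psi_{jm}$ is the $P$-periodic function with minimum $0$ and $\ell_j\psi_{jm}'=40(\varphi_{jm}-2^{1-j})$. Thus $0\le\psi_{jm}\le80$.
- $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/8]$ and $\chi=1$ on $[1/4,\infty)$.
- $\omega$ is smooth and nonincreasing, with $\omega=1$ on $(-\infty,R]$, $\omega=0$ on $[2R,\infty)$, and $|\omega'|\le2/R$.
- $\vartheta$ is smooth, with $0\le\vartheta'\le1$, $\vartheta(v)=v$ for $v\le2R$, and $\vartheta$ constant for $v\ge3R$.

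For each $s$ and $j$, at most two of the $\varphi_{jm}(s)$ are nonzero, and their sum is $2$. Define $E_j=\sum_m\tilde\varphi_{jm}(s)\,\vartheta(\|x_{jm}\|^2/\ell_j^2)$ and $E_{\le j}=\sum_{l\le j}E_l$. Let

$$H=\eta\sum_{A,m}u_A^2\ell_j\Big[\tfrac12\|z_{Am}\|^2-\psi_{jm}(s)\chi(y_{Am})\Big],$$

$$\Phi_A=-\eta u_A\,\omega(E_{\le j})\sum_m\varphi_{jm}(s)\langle\theta_{Am},x_{Am}\rangle .$$

Client $i$ holds $F_i=H+\Phi^i$, where $\Phi^i=d_i^{-1}\sum_A\pi_{Ai}\Phi_A$. Hence $f=H+\sum_A\Phi_A$.

Its sample function is $H+(\xi/q_i')\Phi^i$, where $\xi\sim\mathrm{Bernoulli}(q_i')$ and $q_i'=\min\{1,C_2q_i\}$. If $q_i=0$, then $\Phi^i=0$ and this term is omitted. The constant $R$ is fixed in Lemma 4, independently of $\nu$ and $C_2$.

### B. Lemma 3 & Proof

**Lemma 3.** *For $\nu$ small enough and $C_2$ large enough, this is an instance for every choice of the $\theta_{Am}$.*

*Proof.* We have $f(0)=0$. The terms of block $(A,m)$ in $f$ sum to at least

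$$\eta u_A^2\ell_j\big(\tfrac12\|z_{Am}\|^2-80-2\|z_{Am}\|\big)\ge-82\eta u_A^2\ell_j .$$

Therefore $\inf f\ge-82\eta P=-\Gamma$.

All functions are $C^1$, and $C^2$ outside a discrete set of clock values. It suffices to bound their Hessians off that set. The map $z\mapsto\chi(y)$ has bounded first and second derivatives, uniformly in $p$. The Hessian of $H$ has three parts:

- The $xx$ part is block diagonal, with blocks of norm $O(\eta/\ell_j)$.
- The $ss$ entry is $O(\sum_Au_A^2\eta/\ell_j)$.
- The mixed part has squared norm $O(\sum_Au_A^2\eta^2/\ell_j^2)$, because $\sum_m(\ell_j\psi_{jm}')^2=O(1)$.

By (12) and $\rho_A\le2$, we get $\|\nabla^2H\|\lesssim\nu L$.

Next consider $\Phi=\sum_A\lambda_A\Phi_A$, and let $a_j^2=\sum_{A:j(A)=j}\lambda_A^2u_A^2$. Its scale-$j$ part is $-\eta\ell_j\omega(E_{\le j})\zeta_j$, where

$$\zeta_j=\sum_m\varphi_{jm}(s)\langle v_{jm},x_{jm}/\ell_j\rangle$$

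for fixed vectors $v_{jm}$ of norm $a_j$. Only scales with $E_{\le j}<2R$ contribute. For such a scale, $\|x_{jm}\|/\ell_j\le\sqrt{E_j}$ whenever $s\in\operatorname{supp}\varphi_{jm}$. In particular, $\Phi$ is bounded, so every $F_i$ is bounded below.

Differentiate along a unit vector whose component in the scale-$j$ blocks has norm $t_j$. Then

$$|\zeta_j|+\ell_j|\zeta_j'|+\ell_j^2|\zeta_j''|\lesssim a_j\big(\sqrt{E_j}+t_j\big).$$

The first two derivatives of $E_l$ are $O(\ell_l^{-1})$ and $O(\ell_l^{-2})$. Summing geometric series, those of $\omega(E_{\le j})$ are $O(\ell_j^{-1})$ and $O(\ell_j^{-2})$. Over the contributing scales, $\sum_jE_j<2R$ and $\sum_jt_j^2\le1$. Cauchy–Schwarz now gives

$$\|\nabla\Phi\|^2\lesssim\eta^2\sum_ja_j^2,\qquad\|\nabla^2\Phi\|^2\lesssim\eta^2\sum_ja_j^2/\ell_j^2 .$$

Take $\lambda_A=\pi_{Ai}/d_i$. By (6) and (12), $\|\nabla^2\Phi^i\|\lesssim\nu L$, so Assumption 2 holds for small $\nu$. The variance is $(1/q_i'-1)\|\nabla\Phi^i\|^2$, which is at most $\sigma_i^2$ for large $C_2$. □

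### C. Lemma 4 & Proof

Give block $(A,m)$ the *worth* $u_A^22^{-j}$. The worths sum to one.

**Lemma 4.** *For $R$ large enough, at any point with $\|\nabla f\|\le\eta/4$, the blocks with $y_{Am}>1/8$ have total worth greater than $1/6$.*

*Proof.* *Step 1: the cutoffs are inactive.* Let $W^2$ be the sum of $\|x_{jm}\|^2/\ell_j^2$ over the pairs with $\tilde\varphi_{jm}(s)>0$. Restrict the gradient to these blocks, of which there are at most four per label.

The quadratic part has gradient norm $\eta W$. Differentiating $\chi$ and the inner products contributes $O(\eta)$, with a constant independent of $R$.

For the cutoffs, use $|\zeta_j|\le2\sqrt{2R}$ on contributing scales (here $\lambda_A=1$) and $\sum_{j\ge l}\ell_j\le2\ell_l$. Differentiating $\omega$ thus contributes $O(R^{-1/2})\,\eta\|x_{lm}\|/\ell_l$ in block $(l,m)$. Hence

$$\|\nabla f\|\ge\eta\big[(1-O(R^{-1/2}))W-O(1)\big].$$

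For large $R$, this forces $\sum_jE_j\le W^2<R$. All cutoffs therefore equal one near the point.

*Step 2: a single block.* Write $\nabla_{x_{Am}}f=\eta u_Ag_{Am}$, so that $\sum_{A,m}u_A^2\|g_{Am}\|^2\le1/16$. Drop the indices, and decompose $z=a\theta+z_\perp$. With $b=\psi\chi'(y)\ge0$,

$$\langle\theta,g\rangle=a-\varphi-\frac{b(1+\|z_\perp\|^2)}{(1+\|z\|^2)^{3/2}},\qquad g_\perp=\Big(1+\frac{ba}{(1+\|z\|^2)^{3/2}}\Big)z_\perp .$$

Since $b>0$ only when $1/8<y<1/4$, we have $ba\ge0$, and so $\|z_\perp\|\le\|g\|$. Consequently, $y<1/4$ implies $a<\sqrt{(1+\|g\|^2)/15}$. Two facts follow.

(a) Always $|a|\le2+\|g\|$. Use the formula for $\langle\theta,g\rangle$ if $b=0$, and the last inequality if $b>0$.

(b) If $\varphi\ge1$ and $y<1/4$, then $\|g\|\ge1/2$. Otherwise $\langle\theta,g\rangle<\sqrt{1/12}-1<-1/2$, a contradiction.

*Step 3: the clock.* We have

$$\frac{\partial_sf}{\eta}=\sum_Au_A^2\sum_m\Big[-\ell_j\varphi_{jm}'a_{Am}-40\varphi_{jm}\chi(y_{Am})+80\cdot2^{-j}\chi(y_{Am})\Big].$$

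By (a) and Cauchy–Schwarz, the first terms sum to at most $\pi(4+\sqrt2/4)<14$.

For each label, choose a block with $\varphi_{jm}\ge1$. By (b), the labels whose chosen block has $y<1/4$ carry at most $1/4$ of $\sum_A u_A^2$. The second terms therefore sum to at most $-30$.

If $w$ is the total worth in the statement, then $-1/4\le14-30+80w$. Hence $w>1/6$. □

### D. Proof of Theorem 2

Let a feasible scheme have worst-case expected latency $\Delta_0<\infty$. Treat the response times as part of its private randomness. Stop it, with output $0$, before any round that would make $\sum_t\tau(\mathcal M^t)$ exceed $4\Delta_0$. This happens with probability at most $1/4$. The number of rounds is now bounded independently of $p$.

Call block $(A,m)$ *exposed* once an entry $i$ with $\pi_{Ai}>0$ draws $\xi=1$ at a model with $\varphi_{jm}(s)>0$. Consider a censored run whose replies omit the $\chi$-terms of unexposed blocks. Its replies depend only on exposed directions. Given its history, the other directions remain uniform.

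By Chebyshev's inequality, an unexposed block has $y_{Am}>1/8$ at a given query or output with probability at most $64/p$. Choose $p$ so large that, with probability at least $3/4$, this never happens. On that event, the censored and true runs coincide.

By Markov's inequality, the original scheme outputs a point with $\|\nabla f\|\le\eta/4$ with probability at least $3/4$. Lemma 4 then shows that the censored run exposes worth greater than $1/6$ with probability at least $1/4$.

A round exposes at most two blocks per label, so the conditional expectation of the worth it exposes is $O(\mathcal Y(\mathcal M))$. Summing over rounds gives $1/24\lesssim\Delta_0/\Theta$. □

## Appendix C: Proof of Theorem 3

### A. Upper Bound

Problem (P2) has a solution $r$, because feasibility forces $r_i\ge d_i$ and $\mathcal J$ is coercive. Let $C$ be a large absolute constant, and let $T=2^K$ be the least power of two exceeding $CT_0$. For $\sigma_i>0$, set

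$$h_i=\frac{X_i^{1/5}}{D_i^{2/5}\sqrt Z},\qquad n_i=\frac{CZ}\epsilon\,\frac{d_i\sigma_i^{6/5}}{D_i^{1/5}c_i^{2/5}},\qquad m_i=\Big\lceil\frac{CUd_i\sigma_i}{\epsilon\sqrt{c_i}}\Big\rceil .$$

For $\sigma_i=0$, set $h_i=n_i=0$ and $m_i=1$. Let $k_i=\min\{K,\lceil\log_2\max(1,h_i)\rceil\}$.

Charging each pair of clients to the one with the smaller $X$ gives

$$\sum_k4^kw_k^2\le1+4\sum_{i,j}d_id_j\min(h_i,h_j)^2\le1+8\sum_id_iD_ih_i^2\le9 . \tag{13}$$

Thus $Q^2\le10$. Direct substitution gives

$$V\le\frac{2\epsilon}C,\qquad\sum_{i:k_i<K}c_in_i2^{-k_i}\le\frac{CZ^{5/2}}\epsilon,\qquad\sum_ic_im_i\le\sum_ic_i+\frac{CU^2}\epsilon .$$

Theorem 1 now proves the upper bound. It remains to bound $\Delta^*$ below by each part of (7).

### B. Start-up Terms

In one dimension, take sample functions $Lx^2/2+\theta\xi\lambda_ix/q_i$. Here $\theta$ is a uniform sign, $\xi\sim\mathrm{Bernoulli}(q_i)$, and $\sum_id_i\lambda_i=2\sqrt\epsilon$. The initial gap is $2\epsilon/L\le\Gamma$.

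Until some reply has $\xi\lambda_i\ne0$, the run agrees with the *null run* on $Lx^2/2$ and is independent of $\theta$. On the event that no such reply occurs, the mean of $|f'(\hat x)|^2$ is at least $4\epsilon$. A feasible scheme must therefore receive one with probability at least $3/4$.

If $U>0$, take $\lambda_i=2\sqrt{\epsilon X_i}/U$ and $q_i=\min\{1,4\epsilon c_i/U^2\}$. Assumption 3 holds, and the expected number of informative replies is at most $4\epsilon\,\mathbb E(\Delta)/U^2$. Hence $\Delta^*\gtrsim U^2/\epsilon$.

Next let $\tilde\kappa_A=\kappa_A+c_i$ if $A=\{i\}$, and $\tilde\kappa_A=\kappa_A$ otherwise. Then

$$\tau(\mathcal M)\ge\sum_A\tilde\kappa_A\mathbf 1\{A\cap\mathcal M\ne\emptyset\},\qquad\tau_0:=\sum_A\tilde\kappa_A=\mathbb E\max_i\delta_i+\sum_ic_i .$$

Draw $A$ with probability $\tilde\kappa_A/\tau_0$, support $\lambda$ on $A$, and take $q_i=1$. The rounds of the null run that fit within total $\tau$-cost $\tau_0/2$ meet $A$ with probability at most $1/2$. So the cost exceeds $\tau_0/2$ with probability at least $1/4$, and $\Delta^*\ge\tau_0/8$.

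### C. Effective Latency

We have $\mathcal J(r)=\sum_A\tilde\kappa_A\|r_A\|$. At the solution of (P2) the constraint is tight, and the Lagrange conditions read

$$\sum_{A\ni i}\tilde\kappa_A\frac{r_i}{\|r_A\|}=\Lambda\frac{d_i^2}{r_i^3}. \tag{14}$$

The multiplier is identified by multiplying by $r_i$ and summing. Use the sets with $\tilde\kappa_A>0$ as labels, with

$$u_A^2=\frac{\tilde\kappa_A\|r_A\|}\Lambda,\qquad\rho_A=\|r_A\|,\qquad\pi_{Ai}=\frac{r_i^2\,\mathbf 1\{i\in A\}}{\|r_A\|^2}.$$

By (14), this is a test design. Since $u_A^2/\rho_A=\tilde\kappa_A/\Lambda$, its yield is at most $\tau(\mathcal M)/(T_0\Lambda)$.

If the short labels carry at most $1/4$, Theorem 2 gives $\Delta^*\gtrsim T_0\Lambda$. Otherwise $1/4<C_0\tau_0/(T_0\Lambda)$, and the start-up bound gives the same conclusion.

### D. Noise Term

Assume $Z>0$. Use as labels the nonempty classes $B_k=\{i:2^k\le X_i<2^{k+1}\}$, and now write $w_k$ for their weights. Put $t_k=w_k2^{k/3}$ and $Z'=\sum_kt_k^{6/5}$. For $i\in B_k$, we have $D_i^{1/5}\le\sum_{l\ge k}w_l^{1/5}$. Hölder's inequality then gives

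$$Z\lesssim\sum_{j\ge0}2^{-j/15}\sum_kt_k\,t_{k+j}^{1/5}\lesssim Z' .$$

Take $u_k^2=t_k^{6/5}/Z'$, $\rho_k=w_k/u_k$ and $\pi_{ki}=d_i\mathbf 1\{i\in B_k\}/w_k$. These satisfy (6). With $\Theta=T_0Z'^{5/2}/\epsilon$, an entry $i\in B_k$ adds at most

$$\frac{\epsilon u_k^5}{T_0w_k^3\sigma_i^2}=\frac{2^k}{\Theta\sigma_i^2}\le\frac{c_i}\Theta$$

to the yield. If the short labels carry at most $1/4$, Theorem 2 gives $\Delta^*\gtrsim\Theta$.

Otherwise, use the identity $u_k^4\Theta=T_0\rho_kw_k^22^k/\epsilon$. Taking square roots and summing over the short labels gives $\sqrt\Theta/4\le\sqrt{C_0/\epsilon}\,U$. The start-up bound again gives $\Delta^*\gtrsim\Theta$. Since $\Theta\gtrsim L\Gamma Z^{5/2}/\epsilon^2$, this completes the proof. □

### E. Proof of Remark 2

The upper bound follows from (7). For the lower bound, use the last design with $\sigma_i=G_i/2$ and with $\Gamma$ reduced by a constant factor. For small $\epsilon$, no label is short.

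The $\chi$-terms of $H$ have total gradient $O(\sqrt{L\Gamma})$, since $\eta^2\sum_Au_A^22^j\lesssim L\Gamma$. The gradients of the $\Phi^i$ tend to zero uniformly as $\epsilon\to0$.

Replace the quadratic part $\mathcal Q$ of $H$ by $\max_{\|v\|\le G}\{\langle v,x\rangle-\mathcal Q^*(v)\}$, where $\mathcal Q^*$ is its convex conjugate and $G$ is a large multiple of $\sqrt{L\Gamma}$. This preserves the smoothness bound. It leaves the value and gradient unchanged where $\|\nabla\mathcal Q\|\le G$, and its gradient has norm $G$ elsewhere.

Every point with $\|\nabla f\|\le\eta/4$ therefore lies in the unchanged region. This includes a minimizer, which exists by coercivity in $x$ and periodicity in $s$. So Lemmas 3 and 4 still hold. For a suitable reduction of $\Gamma$, we now have $\|\nabla F_i\|\le G_i/2$ everywhere, and the second moments are at most $G_i^2$. □

## Appendix D: Proofs of Corollaries 1 and 2

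*Corollary 1.* Put $c_i=\delta_i/M$ in (1). For a cohort of at most $M$ entries, (1) is at most twice its largest response time. Conversely, sort any cohort by decreasing $\delta_i$ and cut it into groups of $M$. The resulting rounds take at most (1) in total. The two models are thus equivalent up to a factor of two.

Let $\Lambda_1,\Lambda_2$ be the infima of the two parts of $\mathcal J$ under the constraint of (P2). If $r'$ and $r''$ are feasible, so is $\sqrt2\min(r',r'')$. Hence $\Lambda\asymp\Lambda_1+\Lambda_2$. Hölder's inequality gives $\Lambda_2=(\sum_i(d_ic_i)^{2/3})^{3/2}$.

Let $\rho_k$ be the norm of $r$ on the clients with $2^{k-1}<\delta_i\le2^k$. The first part of $\mathcal J$ lies between $\sum_k2^{k-2}\rho_k$ and $\sum_k2^k\rho_k$. Given $\rho_k$, the least contribution of these clients to the constraint is $\bar w_k^2/\rho_k^2$. Hölder's inequality again gives $\Lambda_1\asymp(\sum_k(2^k\bar w_k)^{2/3})^{3/2}$. Substitute in (7). □

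*Corollary 2.* Problem (P2) is convex and invariant under permutations, so $r_i=N^{-1/2}$ is optimal. Evaluate $\mathcal J$ there. □

## Appendix E: Proof of Theorem 4

*Lower bound.* Fix $c\in\mathcal C$ and simulate a scheme one gradient at a time in model (1) with $\delta=0$. The simulation costs no more than the original, even if the entries use different models. Apply Theorem 3 and take the supremum over $c$.

*Upper bound.* Write $d(A)=\sum_{i\in A}d_i$. Let $\Omega$ be the set of probability vectors $\mu$ with $\mu(A)\ge d(A)^{6/5}$ for all $A$.

Given $c$, order the clients by decreasing $X_i$, and let $\mu_i$ be the increments of the cumulative weight raised to the power $6/5$. By convexity, $\mu\in\Omega$ and $\mu_i\le\frac65d_iD_i^{1/5}$.

The function $\sum_i\mu_iX_i^{2/5}$ is continuous, linear in $\mu$ and concave in $c$, on the compact convex sets $\Omega$ and $\overline{\mathcal C}$. The minimax theorem [16] therefore gives one $\mu\in\Omega$ with

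$$J:=\max_{c\in\overline{\mathcal C}}\sum_i\mu_iX_i^{2/5}\le\tfrac65Z_* .$$

The maximizer $c$ is positive, because the slope at $c_i=0$ is infinite. Put $y_i=\mu_i\sigma_i^{4/5}c_i^{-3/5}$. First-order optimality gives $\max_{c'\in\overline{\mathcal C}}\langle y,c'\rangle=J$. By linear programming duality, there are $\lambda_{\mathcal M}\ge0$ with $\sum_{\mathcal M}\lambda_{\mathcal M}\tau(\mathcal M)=J$ that cover each client $i$ at least $y_i$ times.

At each step, run every cohort $\lceil C\lambda_{\mathcal M}J^{3/2}/\epsilon\rceil$ times at $x_t$. For small $\epsilon$, this takes time $O(J^{5/2}/\epsilon)$. Let $\hat g_{i,t}$ be the average gradient received from client $i$. Set

$$h_i=X_i^{1/5}(d_i/\mu_i)^2/\sqrt J,\qquad k_i=\lceil\log_2\max(1,h_i)\rceil .$$

The set $\{j:\mu_j/d_j\le\mu_i/d_i\}$ has weight $D_i'\le(\mu_i/d_i)^5$, since $\mu\in\Omega$. Thus $\sum_id_iD_i'h_i^2\le1$. The argument of (13), in this order, gives $\sum_k4^kw_k^2\le9$ for $w_k=\sum_{i:k_i=k}d_i$.

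Let $\mathsf M_k$ average over the last $2^k$ steps. Update $x_{t+1}=x_t-\gamma v_t$ using the "twiced" averages [17]

$$v=\sum_id_i(2\mathsf M_{k_i}-\mathsf M_{k_i}^2)\hat g_i .$$

Fill the averages with $2^{1+\max_i k_i}$ preliminary steps at $0$. This number does not depend on $\epsilon$.

The noise in $v_t$ has variance $\lesssim\sum_id_i^2\sigma_i^2\epsilon/(CJ^{3/2}y_ih_i)=\epsilon/C$. With $\bar g_k$ as in Appendix A, the bias is $-\sum_k(1-\mathsf M_k)^2\bar g_k$.

We have $1-\mathsf M_k=\partial\mathsf N_k$ for a convolution $\mathsf N_k$ of norm at most $2^k$. So Lemma 2 applies with $a_k=\mathsf N_k^2\partial\bar g_k$ and $\lambda_k=4\cdot2^k\|\partial\bar g_k\|_2$. This proves (11) with $Q=O(1)$ and $V=\epsilon/C$. The descent argument of Appendix A then reaches accuracy $\epsilon$ in $O(L\Gamma/\epsilon)$ steps, for a total time $O(L\Gamma Z_*^{5/2}/\epsilon^2)$. □
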